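# The Price of Nonnegative Weights in Balancing Covariates for Continuous Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the role of negative weights in evaluating policies with a continuous treatment. Sengupta and Imai (2026) show that balancing $p$ basis functions within narrow dose bins estimates a policy value at the root-$n$ rate, even when the policy is deterministic. Their weights can be negative, which many balancing methods forbid. We determine the cost of this restriction when the basis is correctly specified and the outcome model is Lipschitz in the dose. For $p\ge3$, counting the intercept, the best worst-case error of nonnegative weights has exact order $n^{-1/(3-2^{2-p})}$. The exponents are $2/5,\ 4/11,\ 8/23,\dots$, and knowing the propensity score does not improve them. More generally, we find the minimax rate, up to constants, under every bound on the total negative weight. It has $p-1$ regimes. A convex program that does not use the propensity score attains this rate, and is optimal up to a constant for each individual basis, policy and assignment mechanism. The main tool is a sharp bound on the number of well-separated extreme points on a curve of given length.

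## 1 Introduction

Individualized dose rules are usually deterministic: a patient's covariates determine a single dose. Such rules are hard to evaluate because, with probability one, no unit in the sample receives exactly its prescribed dose. Kernel estimators average over units whose dose is close to the prescribed one (Kallus and Zhou, 2018). If the outcome regression is Lipschitz in the dose, they need about $\varepsilon^{-3}$ observations to reach error $\varepsilon$.

Sengupta and Imai (2026), henceforth SI, reduce this to $\varepsilon^{-2}$. They assume that at each dose the outcome regression is spanned by $p$ known basis functions, and they balance these functions within dose bins. Among the admissible weights they select those of minimum norm, leaving other criteria for future work.

Minimum-norm weights can be negative. Many other criteria, including entropy balancing, force the weights to be nonnegative so that the estimate is an average of observed outcomes. For a binary treatment with strong positivity, this restriction does not affect the rate, because inverse probability weights are themselves nonnegative. A deterministic dose rule has no inverse probability weights. This leads to our question: *how much of the gain from balancing depends on negative weights?*

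In this paper, we show that almost all of it can. With $p\ge 3$ basis functions, nonnegative weights need
$$
\varepsilon^{-3+2^{2-p}}
$$
observations in the worst case, up to constants, and this many suffice. They always improve on kernel smoothing by a power of $\varepsilon$, but each added basis function halves that power. We also determine the entire trade-off between the error and the amount of negative weight allowed. The lower bounds hold in randomized experiments with uniform covariates and polynomial bases of degree at most two.

We begin by showing that the bin-wise balancing equation can have no nonnegative solution, and we replace it with a penalty on cumulative imbalance. We then prove that the resulting weights are optimal up to a constant and compute their worst-case risk. All proofs are in the appendix.

### Related literature

Nonnegativity is imposed by Hainmueller (2012) and Zubizarreta (2015), and for continuous treatments by Tübbicke (2022) and Huling, Greifer and Chen (2024). Robins et al. (2007) argue for estimators confined to the range of the observed outcomes, and Chattopadhyay and Zubizarreta (2023) study the negative weights implied by regression. Closest in motivation, Arbour et al. (2025) replace the sign constraint by a penalty and bound the resulting error. To our knowledge, this literature contains no minimax rate for sign-constrained evaluation of dose rules. Minimax results for continuous treatments, such as that of Kim and Wang (2026) for the dose-response curve, concern other estimands and unrestricted estimators.

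Our weights follow the established principle of minimizing worst-case mean squared error (Donoho, 1994; Kallus, 2018; Armstrong and Kolesár, 2021; Hirshberg and Wager, 2021). The first exponent in our sequence, $2/5$, reflects the classical fact that a nonnegative kernel cannot cancel a second moment (Bartlett, 1963). That fact gives neither the later exponents nor an upper bound for arbitrary bases and rules.

Our geometric theorem refines, for curves, the polytope approximation bound of Dudley (1974) and Bronshtein and Ivanov (1975). Its proof borrows their device of moving boundary points along normals, in the form given by Minty (1962). It also uses the idea of pairing a cap with a dual region (Arya, da Fonseca and Mount, 2012). The passage from counts to probabilities is a random sampling argument in the style of Clarkson and Shor (1989).

## 2 The proposed methodology

### 2.1 Set up

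We observe $n$ i.i.d. copies of $(X,A,Y)$, where $X$ is a covariate, $A\in[0,1]$ is the dose and $Y=Y(A)$. Treatment is unconfounded given $X$ and has conditional density $e(a,x)$. A policy is a probability kernel $f(da,x)$. A deterministic rule $\pi$ corresponds to a point mass at $\pi(x)$. For any bounded function $h$, write
$$
\mu_f(h)=\mathbb E\int h(a,X)\,f(da,X).
$$
The estimand is the policy value $\mu_f(m)$, where $m(a,x)=\mathbb E[Y(a)\mid X=x]$. The analyst specifies a basis $\phi(x)\in\mathbb R^p$, $p\ge2$, whose first coordinate is $1$.

**Assumption 2.1 (Outcome model).** We have $\mathrm{Var}(Y\mid A,X)\le1$, and $m$ belongs to
$$
\mathcal M=\bigl\{\phi(x)^\top\beta(a):\ \|\beta(0)\|\le1,\ \ \|\beta(a)-\beta(a')\|\le|a-a'|\ \text{ for all }a,a'\bigr\}.
$$

**Assumption 2.2 (Regularity conditions).** For a constant $\Lambda\ge1$:

(a) $\|\phi(x)\|\le\Lambda$ for all $x$, and $\mathbb E[\phi(X)\phi(X)^\top]\succeq\Lambda^{-1}I_p$.

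(b) $\Lambda^{-1}\le e(a,x)\le\Lambda$ for all $a$ and $x$.

(c) $\mathbb E f(B,X)\le\Lambda|B|$ for every Borel set $B$, where $|B|$ is Lebesgue measure.

Assumption 2.1 is the correctly specified Lipschitz model under which SI tune their estimator, with the bounds normalized to one. Assumption 2.2 corresponds to their positivity and regularity conditions. For a deterministic rule, part (c) says that $\pi(X)$ has a bounded density.

We call the collection consisting of the law of $X$, $\phi$, $e$ and $f$ a *configuration*. Let $\mathcal C(p,\Lambda)$ be the set of configurations satisfying Assumption 2.2. Both assumptions are in force throughout. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p$ and $\Lambda$.

As in SI, a weighting estimator is $T(w)=n^{-1}\sum_iw_iY_i$, where $w$ is a function of $\{(A_i,X_i)\}_{i\le n}$. We write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$.

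**Definition 2.1 (Negative mass and minimax risk).** The negative mass of $w$ is $n^{-1}\sum_i(w_i)_-$. For a given configuration and a budget $\nu\in[0,1]$, let
$$
\mathrm{Risk}(w)=\sup\,\bigl[\mathbb E\{T(w)-\mu_f(m)\}^2\bigr]^{1/2},\qquad R_n(\nu)=\inf_w\mathrm{Risk}(w).
$$
The supremum is over outcome laws satisfying Assumption 2.1. The infimum is over weights whose negative mass is at most $\nu$.

The weights in this infimum may use the whole configuration, including the true propensity score, and need not average to one. When they do average to one, the budget limits extrapolation: the estimate can leave the range of the observed outcomes by at most $\nu$ times the length of that range.

### 2.2 The balancing equation under a sign constraint

For a set of doses $B$, define the imbalance vector
$$
\hat u_w(B)=\frac1n\sum_{i=1}^n\phi(X_i)\bigl\{w_i\mathbb I(A_i\in B)-f(B,X_i)\bigr\}.
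$$
SI partition $[0,1]$ into $m_n$ intervals of length at most $3/(2m_n)$. Their balancing equation is $\hat u_w(B)=0$ for every bin $B$, and for Lipschitz $\beta$ they take $m_n/\sqrt n\to\infty$. A sign constraint cannot simply be added to this equation.

**Proposition 2.1 (Infeasibility).** Suppose the policy is a deterministic rule $\pi$, and both $\pi$ and $\pi^2$ lie in the span of $\phi$. If $m_n/\sqrt n\to\infty$, then with probability tending to one the balancing equation has no nonnegative solution.

This covers every linear dose rule when the analyst balances the covariates, their squares and their pairwise interactions.

### 2.3 Optimal choice of weights

Since balance within each bin may be impossible, we let an excess at one dose offset a deficit at a nearby dose. Define the *cumulative imbalance*
$$
\hat I(w)=\|\hat u_w([0,1])\|+\int_0^1\|\hat u_w((t,1])\|\,dt .
$$
Substituting $\beta(a)=\beta(0)+\int_0^a\beta'(t)\,dt$ shows that
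$$
\hat I(w)=\sup_{m\in\mathcal M}\Bigl|\frac1n\sum_{i=1}^n\Bigl\{w_im(A_i,X_i)-\int m(a,X_i)f(da,X_i)\Bigr\}\Bigr|. \tag{2.1}
$$
We propose the weights
$$
\hat w_\nu=\arg\min_w\Bigl\{\hat I(w)^2+\frac{\|w\|^2}{n^2}\Bigr\}\quad\text{subject to}\quad\frac1n\sum_i(w_i)_-\le\nu,\quad\frac1n\sum_iw_i=1. \tag{2.2}
$$
This program is feasible and strictly convex. It involves no bins, bandwidth or propensity score.

## 3 Minimax theory

### 3.1 Optimality at every configuration

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ denote the inner product and norm in $L^2$ of the law of $(A,X)$. The population counterpart of our problem is
$$
U_n(\nu)^2=\inf_{g:\ \mathbb Eg_-\le\nu}\Bigl\{I(g)^2+\frac{\|g\|_2^2}{n}\Bigr\},\qquad I(g)=\sup_{m\in\mathcal M}|\langle g,m\rangle-\mu_f(m)|.
$$

**Theorem 3.1 (Optimality of the proposed weights).** For every configuration in $\mathcal C(p,\Lambda)$, every $n$ and every $\nu\in[0,1]$,
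$$
(2n)^{-1/2}\le U_n(\nu)\le R_n(\nu)\le\mathrm{Risk}(\hat w_\nu)\le C\,U_n(\nu).
$$

Thus no other selection criterion with the same budget improves on (2.2) by more than a constant factor.

### 3.2 The price of limiting negative weights

Put $K=p-2$ and $\kappa_j=2^{j-K}$ for $j=0,\dots,K$. Define
$$
\rho_n(\nu)=
\begin{cases}
\displaystyle\min_{0\le j\le K}\bigl(n\,\nu^{\,j\kappa_j/2}\bigr)^{-1/(3-\kappa_j)}, & p\ge3,\\[2mm]
\bigl[\{1+\log\min(n,1/\nu)\}/n\bigr]^{1/2}, & p=2,
\end{cases}
$$
with the conventions $0^0=1$ and $1/0=\infty$. The following is our main result.

**Theorem 3.2 (Exact minimax rate).** For every $p\ge2$ there is a constant $\Lambda_p$ such that, for all $\Lambda\ge\Lambda_p$, $n\ge1$ and $\nu\in[0,1]$,
$$
c\,\rho_n(\nu)\le\sup_{\mathcal C(p,\Lambda)}R_n(\nu)\le\sup_{\mathcal C(p,\Lambda)}\mathrm{Risk}(\hat w_\nu)\le C\rho_n(\nu).
$$
In particular, the minimax rate of nonnegative weights is $n^{-1/(3-2^{2-p})}$ for $p\ge3$, and $\sqrt{\log n/n}$ for $p=2$.

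The first few cases are as follows.

| $p$ | Nonnegative weights | Negative mass at most $\nu$ |
|---|---|---|
| 3 | $n^{-2/5}$ | $\min\{n^{-2/5},\ n^{-1/2}\nu^{-1/4}\}$ |
| 4 | $n^{-4/11}$ | $\min\{n^{-4/11},\ n^{-2/5}\nu^{-1/10},\ n^{-1/2}\nu^{-1/2}\}$ |
| 5 | $n^{-8/23}$ | $\min\{n^{-8/23},\ n^{-4/11}\nu^{-1/22},\ n^{-2/5}\nu^{-1/5},\ n^{-1/2}\nu^{-3/4}\}$ |

For $p\ge3$, a budget below $\rho_n(0)$ brings no improvement in rate. At the other end, the root-$n$ rate holds uniformly over configurations if and only if $\nu$ is bounded away from zero.

The configuration used in the lower bound depends on $n$. The next proposition shows that slow rates also occur with a standard fixed basis, and with a single fixed configuration.

**Proposition 3.1 (Fixed bases and fixed rules).** Let $K\ge1$, let $X$ be uniform on $[0,1]^K$, and let $e\equiv1$.

(a) Take the basis $(1,x_1,\dots,x_K,x_1^2,\dots,x_K^2)$. For every $n$ there is a deterministic rule, with $\pi(X)$ uniform, for which $R_n(0)\ge c\,n^{-1/(3-2^{-K})}$.

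(b) There are a basis with $p=K+2$ functions and a deterministic rule, neither depending on $n$, for which $R_n(0)\ge c\,\rho_n(0)/(\log n)^4$ for all large $n$.

### 3.3 Extreme points of a curve

The hard rules in Theorem 3.2 assign doses by rank. They sort units by a coarsened first covariate, break ties by a coarsened second covariate, and so on, reversing direction on each pass. Suppose covariate $l$ has $M_l$ levels, so that it is traversed $\omega_l=M_1\cdots M_{l-1}$ times. A quadratic bump of height $\delta$ can follow the rule and remain Lipschitz in the dose provided that $\delta M_l^2\omega_l\le1$. At equality,
$$
\delta\omega_{l+1}=\sqrt{\delta\omega_l}.
$$
This repeated square root produces the powers of two. The next theorem is what shows that no configuration is harder.

**Theorem 3.3 (Separated extreme points).** Let $K\ge1$ and $0<t\le\min(L,\Delta)$. Suppose $b_1,\dots,b_N\in\mathbb R^{K+1}$ lie on a curve of length at most $L$ and in a ball of radius $\Delta$. If each $b_i$ is at distance at least $t$ from the convex hull of the others, then for every $j=0,\dots,K$,
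$$
N\le C_K\,(L/t)^{1-\kappa_j}\,(\Delta/t)^{j\kappa_j/2},
$$
where $C_K$ depends only on $K$. In particular, $N\le C_K(L/t)^{1-2^{-K}}$, and this exponent is sharp.

The case $j=K$ is the classical order $(\Delta/t)^{K/2}$ of Dudley and Bronshtein–Ivanov, which ignores the curve. Length alone gives the order $L/t$, which ignores convexity. For $K\ge2$ and $\Delta\asymp L$, the better of these two bounds is $L/t$, and it yields only the kernel rate $n^{-1/3}$.

### 3.4 Configurations with a smaller price

By Assumption 2.2, the measure $B\mapsto\mathbb E[\phi(X)f(B,X)]$ has a density $q$ with $\|q\|\le\Lambda^2$. Its first coordinate $q_1$ is the density of the dose under the policy. Where $q_1(a)>0$, the vector $q(a)/q_1(a)$ is the mean of $\phi(X)$ among units assigned dose $a$. Its halfspace depth is
$$
D(a)=\inf_{b\in\mathbb R^p}\mathbb P\bigl\{b^\top\phi(X)\ge b^\top q(a)/q_1(a)\bigr\}.
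$$

**Proposition 3.2 (Regular configurations).** Fix a configuration, on which the constants below may depend.

(a) We have $R_n(0)=O(n^{-1/2})$ if and only if some nonnegative $g\in L^2$ has $I(g)=0$. This holds if $f$ has a bounded density, and also if $\int_{q_1>0}q_1(a)^2/D(a)\,da<\infty$.

(b) If $q$ has bounded variation, then $R_n(0)=O(n^{-2/5})$.

(c) If the policy is a deterministic rule with $\pi$ and $\pi^2$ in the span of $\phi$, then $R_n(0)\ge c\,n^{-2/5}$.

The sign constraint therefore changes the rate only when the units assigned to some doses are extreme in their basis functions. When (b) and (c) both apply, the rate is exactly $n^{-2/5}$ for any $p$. Slower rates at a fixed configuration require $q$ to have unbounded variation.

## 4 Conclusion

For deterministic dose rules, the criterion used to select balancing weights can change the rate of convergence. Signed weights attain the root-$n$ rate. In the worst case, nonnegative weights retain only a fraction $2^{2-p}$ of the corresponding gain in the sample-size exponent. Program (2.2) lets the analyst choose how much extrapolation to accept and attains the best error available at that level, up to a constant.

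Our results concern rates for a fixed number of basis functions. We have not optimized the constants or studied numerical performance. The sharp exponents for other smoothness classes and for multidimensional doses remain open.

## References

Arbour, D., Parikh, H., Niknam, B., Stuart, E., Rudolph, K. and Feller, A. (2025). Regularizing extrapolation in causal inference. arXiv preprint.

Armstrong, T. B. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89.

Arya, S., da Fonseca, G. D. and Mount, D. M. (2012). Optimal area-sensitive bounds for polytope approximation. *Symposium on Computational Geometry*.

Bartlett, M. S. (1963). Statistical estimation of density functions. *Sankhyā A* 25.

Bronshtein, E. M. and Ivanov, L. D. (1975). The approximation of convex sets by polyhedra. *Siberian Mathematical Journal* 16.

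Chattopadhyay, A. and Zubizarreta, J. R. (2023). On the implied weights of linear regression for causal inference. *Biometrika* 110.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10.

Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis* 20.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49.

Huling, J. D., Greifer, N. and Chen, G. (2024). Independence weights for causal inference with continuous treatments. *Journal of the American Statistical Association* 119.

Kallus, N. (2018). Balanced policy evaluation and learning. *NeurIPS*.

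Kallus, N. and Zhou, A. (2018). Policy evaluation and optimization with continuous treatments. *AISTATS*.

Kim, S.-J. and Wang, K. (2026). Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* 29.

Robins, J., Sued, M., Lei-Gomez, Q. and Rotnitzky, A. (2007). Comment: Performance of double-robust estimators when "inverse probability" weights are highly variable. *Statistical Science* 22.

Sengupta, S. and Imai, K. (2026). Balancing covariates for continuous treatments by exploiting continuity. arXiv:2610.41186.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8.

Tübbicke, S. (2022). Entropy balancing for continuous treatments. *Journal of Econometric Methods* 11.

Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *Journal of the American Statistical Association* 110.

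## A Proofs

Every $m\in\mathcal M$ has $\|\beta(a)\|\le2$ and $|m|\le2\Lambda$. The class $\mathcal M$ is convex and symmetric. For a set of doses $H$, we write $1_H$ for the function $(a,x)\mapsto\mathbb I(a\in H)$.

### A.1 Proof of Proposition 2.1

Let $B$ be the bin containing $\pi(X_1)$, with endpoints $l<u$. Almost surely $l<\pi(X_1)<u$. The function $\psi=(\pi-l)(u-\pi)$ lies in the span of $\phi$, so the balancing equation implies
$$
\sum_{i:A_i\in B}w_i\psi(X_i)=\sum_{i:\pi(X_i)\in B}\psi(X_i)>0 .
$$
If $w\ge0$, some unit must have both $A_i\in B$ and $\pi(X_i)\in B$. Given $X_1$, this event has probability at most $\Lambda|B|+n\Lambda^2|B|^2$, which tends to zero uniformly in $X_1$. ∎

### A.2 Proof of Theorem 3.1

Taking $m\equiv1$ gives $I(g)+\|g\|_2\ge1$. Hence $I(g)^2+\|g\|_2^2/n\ge1/(2n)$, which is the first inequality.

For the second, let $w$ have negative mass at most $\nu$, and use independent standard normal errors. We may assume $\mathbb E\|w\|^2<\infty$, since otherwise the risk is infinite. Define
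$$
g(a,x)=\frac1n\sum_i\mathbb E[w_i\mid A_i=a,X_i=x].
$$
Then $\mathbb ET(w)=\langle g,m\rangle$. Jensen's inequality gives $\mathbb Eg_-\le\nu$ and $\|g\|_2^2\le\mathbb E\|w\|^2/n$. Also $\mathrm{Var}\,T(w)\ge\mathbb E\|w\|^2/n^2$. Therefore $\mathrm{Risk}(w)^2\ge I(g)^2+\|g\|_2^2/n\ge U_n(\nu)^2$.

The third inequality holds by definition. For the last, let $J(w)^2$ be the objective in (2.2), and write $\|Z\|_{\mathbb P}=(\mathbb EZ^2)^{1/2}$. The average $n^{-1}\sum_i\int m(a,X_i)f(da,X_i)$ has mean $\mu_f(m)$ and variance at most $4\Lambda^2/n$. Conditioning on the doses and covariates and using (2.1) thus gives
$$
\mathrm{Risk}(\hat w_\nu)\le\|J(\hat w_\nu)\|_{\mathbb P}+2\Lambda/\sqrt n. \tag{A.1}
$$

Fix $g\in L^2$ with $\mathbb Eg_-\le\nu$, and set $w_i=g(A_i,X_i)$. For each $B$, the vector $\hat u_w(B)$ is an average of i.i.d. vectors with second moment at most $\Lambda^2(\|g\|_2+1)^2$. Replacing $\hat u_w$ by its expectation in the definition of $\hat I$ gives $I(g)$, by the calculation behind (2.1). Minkowski's inequality yields
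$$
\|J(w)\|_{\mathbb P}\le I(g)+C(\|g\|_2+1)/\sqrt n. \tag{A.2}
$$

We make $w$ feasible in two steps. Note that changing the weights by an average absolute amount $d$ changes $\hat I$ by at most $2\Lambda d$.

First, if necessary, shrink the negative weights by a common factor until the budget is met. Here $d=\{n^{-1}\sum_i(w_i)_--\nu\}_+$, so $\|d\|_{\mathbb P}\le\|g\|_2/\sqrt n$. The norm of $w$ does not increase, and (A.2) persists with a larger $C$.

Second, let $\bar w$ be the mean of the resulting weights, so that $|\bar w-1|\le\hat I(w)$. If $\bar w<1$, add $1-\bar w$ to every weight. If $\bar w>1$, divide every weight by $\bar w$. In both cases the negative mass does not increase, $d\le3|\bar w-1|$, and $\|w\|/n$ increases by at most $|\bar w-1|$. So $J$ increases by at most a constant factor.

The weights are now feasible. By optimality of $\hat w_\nu$ and (A.1),
$$
\mathrm{Risk}(\hat w_\nu)\le C\{I(g)+(\|g\|_2+1)/\sqrt n\}.
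$$
Take the infimum over $g$ and use $U_n(\nu)\ge(2n)^{-1/2}$. ∎

### A.3 Proof of Theorem 3.2

By Theorem 3.1, it suffices to bound $U_n(\nu)$. We use two lemmas, proved at the end of this subsection. The second relies on the inequality in Theorem 3.3, whose proof in Section A.5 is self-contained.

**Lemma A.1.**

(a) If $m\in\mathcal M$ and $\|m_+\|_2\le n^{-1/2}$, then $\sqrt2\,U_n(\nu)\ge\mu_f(m)-\nu\sup m_-$.

(b) Suppose that for every $m\in\mathcal M$ there is a function $g$ with $\|g\|_2\le S$, $\mathbb Eg_-\le\nu$ and $\mu_f(m)-\langle g,m\rangle\le\delta$. Then $U_n(\nu)\le\delta+S/\sqrt n$.

**Lemma A.2.** Let $m=\phi^\top\beta\in\mathcal M$, and suppose $\|\beta(a)\|\le\Delta\le2$ outside a Borel set $H$. Fix $j\in\{0,\dots,K\}$ and put $N(t)=t^{\kappa_j-1}(\Delta/t)^{j\kappa_j/2}$. For every $t_0>0$,
$$
\mu_f(m_+1_{H^c})\le2t_0+C\|m_+\|_2\Bigl(\int_{t_0}^{\Lambda\Delta/2}N(t)\,\frac{dt}t\Bigr)^{1/2},
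$$
where the integral is zero if $t_0\ge\Lambda\Delta/2$.

*Proof of the upper bound.* Let $\Sigma(a)=\mathbb E[\phi(X)\phi(X)^\top e(a,X)]\succeq\Lambda^{-2}I_p$, and define
$$
g^\circ(a,x)=\phi(x)^\top\Sigma(a)^{-1}q(a).
$$
This is the population version of the SI weights. It satisfies $|g^\circ|\le\Lambda^5$ and $\langle g^\circ1_H,m\rangle=\mu_f(m1_H)$ for every $m\in\mathcal M$ and every Borel set $H$.

Fix $m=\phi^\top\beta\in\mathcal M$. Choose $\Delta\in[0,2]$ and a set $H$ of measure $\nu/\{\Lambda(\Lambda^5+1)\}$ such that $\|\beta\|\ge\Delta$ on $H$ and $\|\beta\|\le\Delta$ off $H$. For a number $S\ge0$ to be chosen, let
$$
g=(g^\circ+\operatorname{sign}m)1_H+S\,m_+/\|m_+\|_2,
$$
omitting the last term if $\|m_+\|_2=0$. Then $\mathbb Eg_-\le\nu$ and $\|g\|_2\le C+S$.

Assumption 2.2(a) gives $\mathbb E|\phi(X)^\top b|\ge\|b\|/\Lambda^2$ for all $b$. Hence $\langle1_H,|m|\rangle\ge2c_0\nu\Delta$ for a constant $c_0>0$, and
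$$
\mu_f(m)-\langle g,m\rangle\le\mu_f(m_+1_{H^c})-2c_0\nu\Delta-S\|m_+\|_2. \tag{A.3}
$$
For $\delta>0$, apply Lemma A.2 with $t_0=\delta+c_0\nu\Delta$. The right side of (A.3) is at most $2\delta$ once $S^2$ exceeds a constant multiple of the integral in that lemma.

If $K\ge1$, then $N(t)$ is proportional to a strictly negative power of $t$. The integral is therefore at most
$$
CN(t_0)\le C\delta^{\kappa_j-1}\nu^{-j\kappa_j/2}.
$$
Take $\delta=\rho_n(\nu)$, and let $j$ attain the minimum that defines it. The last expression then equals $Cn\delta^2$, so $S=C\sqrt n\,\delta$ works for every $m$. Since $\delta\ge n^{-1/2}$, Lemma A.1(b) gives $U_n(\nu)\le C\rho_n(\nu)$.

If $K=0$, then $N\equiv1$. With $\delta=n^{-1/2}$, the integral is at most $C\{1+\log\min(n,1/\nu)\}$, and the same conclusion follows. ∎

*Proof of the lower bound for $p\ge3$.* If $\nu>1/(2K)$, then $\rho_n(\nu)\le Cn^{-1/2}$ and Theorem 3.1 suffices. Otherwise put $\nu'=2K\nu\le1$ and $\delta=\rho_n(\nu')$. Then $c\rho_n(\nu)\le\delta\le1$.

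**Step 1: the grid.** Set $\omega_1=1$ and, for $l=1,\dots,K$,
$$
M_l=\bigl\lfloor\max(\nu',\delta\omega_l)^{-1/2}\bigr\rfloor,\qquad\omega_{l+1}=\omega_lM_l .
$$
Write $y_l=\delta\omega_l$. Since $y_{l+1}\le\sqrt{y_l}$, all $y_l$ are at most one. Thus $M_1\ge\dots\ge M_K\ge1$, and
$$
\delta\omega_lM_l^2\le1,\qquad\nu'M_l^2\le1. \tag{A.4}
$$
With $z=(\nu')^{-1/2}\in[1,\infty]$, we also have $y_{l+1}\ge\frac12\min(zy_l,\sqrt{y_l})$. Induction gives
$$
y_{l+1}\ge2^{-l}\min_{0\le j\le l}(\delta z^j)^{2^{j-l}}.
$$
Indeed, the square root of term $j$ at level $l$ is term $j$ at level $l+1$. Multiplying term $j$ at level $l$ by $z$ gives at least term $j+1$ at level $l+1$.

By the definition of $\delta$, we have $n\delta^3\le(\delta z^j)^{\kappa_j}$ for every $j$. Taking $l=K$ yields
$$
M_1\cdots M_K=\omega_{K+1}\ge2^{-K}n\delta^2. \tag{A.5}
$$

**Step 2: the configuration.** Let $X$ be uniform on $[0,1]^K$, let $e\equiv1$, and take
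$$
\phi(x)=(1,x_1,\dots,x_K,\zeta(x)),\qquad\zeta(x)=\sum_l(M_l/M_1)^2x_l^2 .
$$
The coefficient of $x_1^2$ is one and the others lie in $[0,1]$. By compactness, Assumption 2.2(a) holds with a constant depending only on $p$.

Define $\gamma_l(a)=\operatorname{dist}(\omega_la,2\mathbb Z)$. This function maps each interval $[k/\omega_l,(k+1)/\omega_l]$ affinely onto $[0,1]$. It maps the $M_l$ equal subintervals of that interval onto the $M_l$ equal subintervals of $[0,1]$.

Divide the cube into an $M_1\times\dots\times M_K$ grid of boxes, and divide the dose range into $\omega_{K+1}$ equal intervals. By induction on $l$, intervals and boxes correspond bijectively, with the curve $\gamma=(\gamma_1,\dots,\gamma_K)$ mapping each interval into its box. For $x$ in a box, let $\pi(x)$ be the dose in the corresponding interval at which $\gamma_K=x_K$, resolving boundary ties arbitrarily. Then $\pi(X)$ is uniform, and
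$$
|x_l-\gamma_l(\pi(x))|\le1/M_l\quad\text{for all }l. \tag{A.6}
$$

**Step 3: the outcome regression.** For a small constant $c_1>0$ depending only on $K$, let
$$
m(a,x)=c_1\delta\Bigl\{K+1-\sum_lM_l^2\bigl(x_l-\gamma_l(a)\bigr)^2\Bigr\}. \tag{A.7}
$$
Its coefficients on $1$, $x_l$ and $\zeta$ are respectively
$$
c_1\delta\Bigl\{K+1-\sum_lM_l^2\gamma_l(a)^2\Bigr\},\qquad2c_1\delta M_l^2\gamma_l(a),\qquad-c_1\delta M_1^2 .
$$
Each $\gamma_l$ takes values in $[0,1]$ and is $\omega_l$-Lipschitz. By (A.4), $m\in\mathcal M$ when $c_1$ is small.

Equation (A.6) gives $m(\pi(x),x)\ge c_1\delta$, and (A.4) gives $\nu\sup m_-\le c_1\delta/2$. Moreover, $m(a,x)>0$ requires $|x_l-\gamma_l(a)|<\sqrt{K+1}/M_l$ for all $l$. By (A.5),
$$
\|m_+\|_2^2\le Cc_1^2\delta^2/(M_1\cdots M_K)\le1/n
$$
for small $c_1$. Lemma A.1(a) now gives $\sqrt2\,U_n(\nu)\ge c_1\delta/2$. ∎

*Proof of the lower bound for $p=2$.* Let $X$ be uniform on $[0,1]$, $e\equiv1$, $\phi(x)=(1,x)$ and $\pi(x)=x$. Put $\tau=\max(\nu^{1/2},n^{-1/6})$, $\eta=c_1\{n(1+\log\tau^{-1})\}^{-1/2}$ and
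$$
m(a,x)=\frac{\eta\,(2a-x)}{\max(a,\tau)^2}.
$$
Since $\eta\le c_1\tau^3$, we have $m\in\mathcal M$ for small $c_1$. Direct calculation gives
$$
\mu_f(m)=\eta\bigl(\tfrac12+\log\tau^{-1}\bigr),\qquad\|m_+\|_2^2\le\tfrac83\eta^2\bigl(\tfrac14+\log\tau^{-1}\bigr)\le\frac1n,\qquad\nu\sup m_-\le\eta .
$$
Lemma A.1(a), together with $U_n(\nu)\ge(2n)^{-1/2}$, yields $U_n(\nu)^2\ge c(1+\log\tau^{-1})/n$. Finally, $\log\tau^{-1}\ge\frac16\log\min(n,1/\nu)$. ∎

*Proof of Lemma A.1.* For (a), any $g$ with $\mathbb Eg_-\le\nu$ satisfies
$$
\langle g,m\rangle\le\langle g_+,m_+\rangle+\langle g_-,m_-\rangle\le\|g\|_2/\sqrt n+\nu\sup m_- .
$$
Hence $I(g)+\|g\|_2/\sqrt n\ge\mu_f(m)-\nu\sup m_-$, which implies the claim.

For (b), we use the following case of Sion's (1958) theorem. For a function that is continuous and affine in each argument on a product of two convex sets in topological vector spaces, one of them compact, the infimum and supremum may be interchanged.

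The set $\{g:\|g\|_2\le S,\ \mathbb Eg_-\le\nu\}$ is convex and weakly compact. Give $\mathcal M$ the supremum norm, and apply the theorem to $\mu_f(m)-\langle g,m\rangle$. Since $\mathcal M$ is symmetric, the infimum of $I(g)$ over this set is at most $\delta$. ∎

*Proof of Lemma A.2.* Fix $0<t<\Lambda\Delta/2$ and put $\beta^t(a)=\beta(a)-(t,0,\dots,0)$, so that $\phi^\top\beta^t=m-t$. In a finite list of doses, call $a_i$ *marked* if $a_i\notin H$ and $\beta^t(a_i)$ is at distance at least $t/\Lambda$ from the convex cone generated by the vectors $\beta^t(a_k)$, $k\ne i$. The cone always contains zero.

**Step 1: any list has at most $CN(t)$ marked doses.** The marked vectors $v_i=\beta^t(a_i)$ lie on a curve of length at most one. Their norms lie in $[t/\Lambda,(1+\Lambda)\Delta]$. Split them into $2p$ classes by the position and sign of a coordinate of largest absolute value. Consider the class with $v_{ip}=\|v_i\|_\infty$; the others are treated identically.

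If $K=0$, the points $v_i/v_{ip}$ lie on a line and none is in the convex hull of the others. The class therefore has at most two members, as required.

If $K\ge1$, split the class further into shells $v_{ip}\in(r/2,r]$, where $r=2^{-k}(1+\Lambda)\Delta$ and $k\ge0$. On a shell, the map $v\mapsto rv/v_p$ is $C$-Lipschitz and takes values in a hyperplane, which we identify with $\mathbb R^{K+1}$. The images lie on a polygonal curve of length at most $C$ and in a ball of radius $\sqrt p\,r$.

Each image is a multiple of $v_i$ by a factor of at least one. It is therefore at distance at least $t/\Lambda$ from the cone of the other vectors, and hence from the convex hull of the other images. For a nonempty shell, $t/\Lambda\le\min(1,\sqrt p\,r)$. By Theorem 3.3, the shell has at most $Ct^{\kappa_j-1}(r/t)^{j\kappa_j/2}$ members.

For $j\ge1$ the sum over shells is geometric and is at most $CN(t)$. The case $j=0$ follows from $j=1$, because $\kappa_1=2\kappa_0$ and $\Delta\le2$.

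**Step 2: level sets.** Let $L_t(x)=|\{a:m(a,x)>t\}|$ and $u(t)=\mathbb EL_t(X)$. For $\eta>0$, define
$$
G=\{a\notin H:\ m(a,x)>2t\ \text{ and }\ L_t(x)\le\eta\ \text{ for some }x\}.
$$
This is the intersection of $H^c$ with a relatively open set, so it is Borel.

Draw $s=\lceil1/(2\eta)\rceil$ independent uniform doses. Condition on $a_i\in G$, and choose a corresponding $x$. With probability at least $1-(s-1)\eta\ge1/2$, all other doses satisfy $\phi(x)^\top\beta^t(a_k)\le0$. Since $\phi(x)^\top\beta^t(a_i)>t$ and $\|\phi(x)\|\le\Lambda$, the dose $a_i$ is then marked.

The expected number of marked doses is thus at least $s|G|/2$. Step 1 gives $|G|\le C\eta N(t)$. By Assumption 2.2(c) and Markov's inequality,
$$
\mu_f\bigl(\mathbb I\{m>2t\}1_{H^c}\bigr)\le\Lambda|G|+\mathbb P\{L_t(X)>\eta\}\le C\eta N(t)+u(t)/\eta .
$$
Optimizing over $\eta$ bounds the left side by $C\sqrt{N(t)u(t)}$.

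**Step 3: integration.** Off $H$ we have $m\le\Lambda\Delta$. Therefore
$$
\mu_f(m_+1_{H^c})\le2t_0+C\int_{t_0}^{\Lambda\Delta/2}\sqrt{N(t)u(t)}\,dt .
$$
The lemma follows from the Cauchy–Schwarz inequality and
$$
\int_0^\infty2t\,u(t)\,dt=\mathbb E\int_0^1m(a,X)_+^2\,da\le\Lambda\|m_+\|_2^2 .\qquad∎
$$

### A.4 Proof of Proposition 3.1

*Part (a).* Use the rule and the regression (A.7) with $\nu=0$. The coefficient of $x_l^2$ is $-c_1\delta M_l^2$, which is at most $c_1$ in absolute value. The regression therefore belongs to $\mathcal M$ for the larger basis when $c_1$ is small, and the same proof applies.

*Part (b).* For $k\ge1$, carry out the construction in Section A.3 with $\nu'=0$ and $\delta=\delta_k=20^{-k2^K}$. Then $M_l=20^{k2^{K-l}}$, $\delta_kM_1^2=1$ and $M_1\cdots M_K=\delta_k^{\kappa_0-1}$. Denote the resulting objects by $\zeta^{(k)}$, $\pi^{(k)}$ and $m^{(k)}$. Since $\gamma_1(a)=a$,
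$$
|\pi^{(k)}(x)-x_1|\le20^{-k},\qquad0\le\zeta^{(k)}(x)-x_1^2\le K20^{-k}.
$$

Let $J_k=(1/(k+1),1/k]$, with middle third $J_k'$. When $x_1\in J_k$, set $\zeta=\zeta^{(k)}$ and $\pi=\pi^{(k)}$, and discard the null set $x_1=0$. The basis $(1,x_1,\dots,x_K,\zeta)$ is bounded and linearly independent. Because $20^{-k}<|J_{k+1}|/3$, the density of $\pi(X)$ is at most two and equals one on each $J'_k$. Moreover, $\pi(x)\in J'_k$ implies $x_1\in J_k$.

Let $\chi(a)=\operatorname{dist}(a,\mathbb R\setminus J'_k)$ and
$$
m(a,x)=\tfrac13\chi(a)\bigl[m^{(k)}(a,x)+c_1\{\zeta^{(k)}(x)-\zeta(x)\}\bigr].
$$
The bracket has the same coefficients as $m^{(k)}$, with $\zeta$ in place of $\zeta^{(k)}$. Hence $m\in\mathcal M$.

For $x_1\in J_k$, the bracket equals $m^{(k)}$. For $x_1\notin J_k$ and $a\in J'_k$, it is at most
$$
c_1\{(K+1)\delta_k-|J_k|^2/9+K20^{-k}\},
$$
which is negative for large $k$. Consequently $m_+\le m^{(k)}_+$. We also have $\mu_f(m)\ge\frac13c_1\delta_k\int\chi\ge c\,\delta_kk^{-4}$.

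Take the smallest $k$ with $\delta_k\le\rho_n(0)$. Then (A.5) holds, so $\|m_+\|_2\le n^{-1/2}$. Also $\delta_k\ge c\rho_n(0)$ and $k\asymp\log n$. Lemma A.1(a) and Theorem 3.1 complete the proof. ∎

### A.5 Proof of Theorem 3.3

By scaling, assume $L=1$. For each $i$, separation provides a unit vector $u_i$ with $u_i^\top(b_i-b_k)\ge t$ for all $k\ne i$. Dividing $u_i$ by $\|u_i\|_\infty\le1$ preserves these inequalities. At the cost of a factor $2(K+1)$ in $N$, we may pass to a subfamily and permute or reflect coordinates so that
$$
u_i=(s_i,1),\qquad s_i\in[-1,1]^K .
$$

Let $y_i$ consist of the first $K$ coordinates of $b_i$. Define the affine functions $\ell_k(b)=u_k^\top(b_k-b)$, and put $g_{ki}=\ell_k(b_i)$. Thus $g_{ii}=0$, and $g_{ki}\ge t$ for $k\ne i$. For $k\neq i$, let $v_{ki}=t(s_k-s_i)/g_{ki}$, which has norm at most $2\sqrt K$. For $r>0$, define
$$
V_i=\operatorname{conv}\bigl(\{0\}\cup\{v_{ki}:k\ne i\}\bigr),\qquad F_i(r)=\{\xi\in\mathbb R^K:\ \|\xi\|\le r,\ |\xi^\top v|\le t\text{ for all }v\in V_i\},
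$$
$$
E_i(r)=y_i+rs_i+\tfrac14\{F_i(r)+rV_i\}.
$$

**Step 1: for each $r$, the sets $E_i(r)$ are disjoint.** For each $i$, choose $\xi_i\in F_i(r)$ and $\eta_i=\sum_{k\neq i}\tau_{ki}v_{ki}\in V_i$, where $\tau_{ki}\ge0$ and $\sum_k\tau_{ki}\le1$. Set
$$
\tilde b_i=b_i+\tfrac14(\xi_i,-s_i^\top\xi_i),\qquad\tilde\ell_i=\ell_i+\sum_{k\ne i}\frac{\tau_{ki}t}{4g_{ki}}(\ell_k-\ell_i).
$$
For all $k$ and $i$,
$$
\ell_k(\tilde b_i)=g_{ki}-\tfrac14(s_k-s_i)^\top\xi_i\in\bigl[\tfrac34g_{ki},\tfrac54g_{ki}\bigr].
$$
The function $\tilde\ell_i$ is a convex combination of the $\ell_k$, with weight at least $3/4$ on $\ell_i$. It follows that
$$
\tilde\ell_i(\tilde b_i)\le\tfrac5{16}t,\qquad\tilde\ell_i(\tilde b_k)\ge\tfrac9{16}t\quad(k\ne i).
$$

Write $\tilde s_i=s_i+\eta_i/4$ and $\tilde y_i=y_i+\xi_i/4$. The gradient of $\tilde\ell_i$ is $-(\tilde s_i,1)$, so $(\tilde s_i,1)^\top(\tilde b_i-\tilde b_k)>0$. Adding the same inequality with $i$ and $k$ exchanged gives
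$$
(\tilde s_i-\tilde s_k)^\top(\tilde y_i-\tilde y_k)>0 .
$$
This rules out $\tilde y_i+r\tilde s_i=\tilde y_k+r\tilde s_k$, which proves disjointness.

**Step 2: a volume bound.** Apply Gram–Schmidt orthogonalization to $V_i$, choosing at each stage a vector farthest from the span of those already chosen. This produces numbers $h_{i1}\ge\dots\ge h_{iK}\ge0$, an orthonormal basis $e_1,\dots,e_K$, and vectors $v^{(l)}\in V_i$ such that
$$
v^{(l)}\in h_{il}e_l+\operatorname{span}(e_1,\dots,e_{l-1}),\qquad|v^\top e_l|\le h_{il}\quad\text{for all }v\in V_i .
$$
If some $h_{il}$ is zero, complete the basis arbitrarily, and interpret $t/0$ as infinity.

The convex set $F_i(r)+rV_i$ contains the origin and, for every $l$, both $rv^{(l)}$ and $\min(r,t/h_{il})e_l$. Of these two vectors, keep the one with the larger $e_l$-coordinate. The $K$ vectors so chosen form a triangular matrix. The simplex they span with the origin shows that
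$$
\operatorname{vol}E_i(r)\ge\frac{r^K}{4^KK!}\prod_{l=1}^K\psi_r(h_{il}),\qquad\psi_r(h)=\max\Bigl\{h,\ \min\Bigl(1,\frac t{rh}\Bigr)\Bigr\}.
$$
If the points $b_i$, $i\in\mathcal I$, lie in a ball of radius $r$, then the sets $E_i(r)$ lie in a common ball of radius $C_Kr$. By Step 1,
$$
\sum_{i\in\mathcal I}\prod_{l=1}^K\psi_r(h_{il})\le C_K. \tag{A.8}
$$

**Step 3: counting at several scales.** Fix $j$, and put
$$
\theta=\{t(\Delta/t)^{j/2}\}^{\kappa_j},\qquad\theta_l=\theta^{2^{l-1}} .
$$
Then $\theta_1\cdots\theta_{l-1}=\theta_l/\theta$. Since $t\le\min(1,\Delta)$, we also have $\theta_l\ge t$ for $l\le K-j+1$. We must show that $N\le C_K\theta/t$.

For $1\le l\le K-j$, say that $i$ has *type $l$* if $l$ is the first index with $h_{il}\le\theta_l$. For this type take $r=t/\theta_l\le1$. Then $\psi_r(h_{ik})\ge\theta_k$ for $k<l$, and $\psi_r(h_{ik})\ge1$ for $k\ge l$. By (A.8), a ball of radius $r$ contains at most $C_K\theta/\theta_l$ points of type $l$. The curve is covered by $\lceil1/r\rceil\le2\theta_l/t$ such balls. Each type therefore has at most $2C_K\theta/t$ points.

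Every remaining point has $h_{il}>\theta_l$ for all $l\le K-j$. For these points take $r=\Delta$, so that one ball suffices. Since $\psi_\Delta(h)\ge\sqrt{t/\Delta}$ for all $h$, each of them contributes to (A.8) at least
$$
\frac{\theta_{K-j+1}}{\theta}\,(t/\Delta)^{j/2}=\frac t\theta .
$$
There are at most $C_K\theta/t$ of them. This proves the inequality.

**Step 4: sharpness.** For an integer $M\ge2$, use the grid of Section A.3 with $\nu'=0$ and $\delta=M^{-2^K}$. Then $M_l=M^{2^{K-l}}$, and there are $N=\delta^{-1+2^{-K}}$ boxes. List their centers $z_1,\dots,z_N$ in the order visited by $\gamma$, and set
$$
b_i=\delta\Bigl(2M_1^2z_{i1},\dots,2M_K^2z_{iK},\ -\sum_lM_l^2z_{il}^2\Bigr).
$$
The sequence $(z_{il})_i$ has total variation at most $\omega_l$. By (A.4), the polygonal curve through the $b_i$ has length at most $4K$. For $k\ne i$,
$$
(z_i,1)^\top(b_i-b_k)=\delta\sum_lM_l^2(z_{il}-z_{kl})^2\ge\delta .
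$$
So each $b_i$ is at distance at least $\delta/\sqrt{K+1}$ from the convex hull of the others. ∎

### A.6 Proof of Proposition 3.2

By Theorem 3.1, we may replace $R_n(0)$ with $U_n(0)$.

*Part (a).* A nonnegative $g$ with $I(g)=0$ gives $U_n(0)\le\|g\|_2/\sqrt n$. Conversely, if $U_n(0)=O(n^{-1/2})$, there are nonnegative $g_n$, bounded in $L^2$, with $I(g_n)\to0$. Any weak limit point is nonnegative and has zero imbalance.

If $f$ has a bounded density, take $g=f/e$. For the depth condition, the definition of $D$ gives
$$
\mathbb E\,m(a,X)_+^2\ge D(a)\bigl\{\beta(a)^\top q(a)/q_1(a)\bigr\}_+^2 .
$$
Since $\mu_f(m)=\int\beta^\top q$, the Cauchy–Schwarz inequality gives $\mu_f(m)\le S\|m_+\|_2$ with $S^2=\Lambda\int_{q_1>0} q_1^2/D$. Apply Lemma A.1(b) with $\delta=0$ and $g=Sm_+/\|m_+\|_2$, or $g=0$ if the denominator vanishes.

*Part (b).* Let $h=n^{-1/5}$, and let $V$ be uniform on $[-1,1]$. For $a'\sim f(\cdot,x)$ independent of $V$, the dose $\operatorname{dist}(a'+hV,2\mathbb Z)$ has a density $f_h(a,x)\le1/h$. The function $g=f_h/e$ is nonnegative and has mean one, so $\|g\|_2^2\le\Lambda/h$.

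Extend $q$ and $\beta$ to even functions of period two. By the symmetry of $V$,
$$
\langle g,m\rangle-\mu_f(m)=-\frac14\,\mathbb E\int_{-1}^1\{q(a+hV)-q(a)\}^\top\{\beta(a+hV)-\beta(a)\}\,da .
$$
The first factor is $O(h)$ in $L^1$ because $q$ has bounded variation, and the second has norm at most $h$. Thus $I(g)=O(h^2)$ and $U_n(0)=O(n^{-2/5})$.

*Part (c).* With $h=n^{-1/5}$, let $m(a,x)=c_1\{h^2-(\pi(x)-a)^2\}$. For small $c_1$, this function belongs to $\mathcal M$ and satisfies $\|m_+\|_2^2\le2\Lambda c_1^2h^5\le1/n$. Since $\mu_f(m)=c_1h^2$, Lemma A.1(a) gives the result. ∎
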